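\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmic,algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}
\title{A Short Convergence Proof for a \\ Riemannian Adaptive Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence bound of Sakai and Iiduka for modified RAMSGrad. The existing proof rests on the cosine inequality of Zhang and Sra, and hence on Toponogov's theorem and hyperbolic trigonometry. We replace these by Taylor's formula, stopped when the step first leaves a ball around the minimizer. No constant is lost, and the conditions on the learning rates are relaxed. We also show that the original statement needs a correction, because the regularizing constant in the algorithm accumulates. We prove a corrected bound without additional hypotheses, and we prove the original inequality itself whenever the learning rate exceeds an explicit threshold. A counterexample shows that this threshold is sharp up to an absolute factor.
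\end{abstract}

\section{Introduction}
Stochastic optimization on Riemannian manifolds arises whenever the parameters of a learning model lie in a curved space, as they do in the hyperbolic embeddings of Nickel and Kiela \cite{NK}. Bonnabel \cite{Bon} established asymptotic convergence of stochastic gradient descent on manifolds. Zhang and Sra \cite{ZS} obtained rates for geodesically convex objectives by means of a cosine inequality for geodesic triangles. Their inequality has remained the usual starting point of such analyses (see, e.g., \cite[Lemma 2.3]{SI23} and \cite[Lemma A.1]{DSN}).

Among adaptive methods, B\'ecigneul and Ganea \cite{BG} carried AMSGrad \cite{RKK} over to products of manifolds and bounded the regret of the resulting algorithm, RAMSGrad. Sakai and Iiduka \cite{SI} introduced modified RAMSGrad. Their main theorem \cite[Theorem 3.1]{SI} bounds its expected optimality gap for both constant and diminishing learning rates, and they later treated fixed point constraints as well \cite{IS}. Two points about this theorem deserve attention. First, its geometric content is imported from \cite{ZS}, where the proof takes Toponogov's theorem, the hyperbolic law of cosines, and four auxiliary lemmas. Second, its proof uses an estimate on the second moments that the algorithm does not satisfy, and the stated inequality can in fact fail.

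The purpose of this work is to prove the bound by a simpler argument, with the same constants and with all of the geometry in view. The key observation is that the projected point lies in a known ball around the minimizer, so the part of the step after it leaves this ball can be discarded. This gives the one-step estimate in a few lines (Lemma \ref{lem:step}), and one telescoping sum then gives the theorem (Theorem \ref{thm:main}). Appendices \ref{app:lem} and \ref{app:thm} contain the entire proof.

Since the printed statement is false (Proposition \ref{prop:false}), we specify what is proved in its place. Theorem \ref{thm:main} needs no additional hypotheses, and it yields the printed inequality whenever the second-moment estimate used in \cite{SI} is valid. Corollary \ref{cor:explicit} gives the printed inequality for the unchanged algorithm above a threshold on the learning rate, and for all admissible learning rates after a one-line repair of the algorithm.

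Section \ref{sec:pre} fixes the setting and explains the obstacle to a direct proof. Section \ref{sec:alg} states the results and compares them with earlier analyses, and Section \ref{sec:con} summarizes. The proofs are collected in the appendices.

\section{Mathematical Preliminaries}\label{sec:pre}
\subsection{Definitions, assumptions, and main problem}
A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for its distance and omit base points from inner products and norms. We use two textbook facts about such a manifold (see \cite[Chapter 12]{Lee} and \cite[Proposition II.2.4]{BH}).
\begin{description}
\item[(F1)] Each map $\exp_x$ is a diffeomorphism, with inverse $\log_x$. Consequently, $\norm{\log_xp}=d(x,p)$, and $\frac12d(\cdot,p)^2$ is smooth, with gradient $-\log_xp$ at $x$.
\item[(F2)] Let $C$ be nonempty, closed, and geodesically convex, meaning that it contains the geodesic between any two of its points. Then every $y$ has a unique nearest point $\Pi_C(y)\in C$, and $d(\Pi_C(y),p)\le d(y,p)$ for all $p\in C$.
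\end{description}
A smooth function $f$ is geodesically convex if $f(x)-f(y)\le\ip{-\grad f(x)}{\log_xy}$ for all $x,y$. For $\kappa\le0$ and $r\ge0$, put
\[
\zeta(\kappa,r):=\frac{r\sqrt{|\kappa|}}{\tanh(r\sqrt{|\kappa|})},
\]
with the value $1$ when $\kappa r=0$.\footnote{This is the constant in the inequality of \cite{ZS}. The quotation in \cite[Lemma A.1]{SI} misprints it with the length under the radical; compare \cite[Lemma 2.3]{SI23}.} This function is at least $1$ and is nondecreasing in $r$.

\begin{assumption}\label{asm}
Let $M=M_1\times\dots\times M_N$, where $M_i$ is a Hadamard manifold whose sectional curvatures are at least $\kappa_i\le0$.
\begin{description}
\item[(A1)] $X=X_1\times\dots\times X_N$, where $X_i\subset M_i$ is nonempty, closed, geodesically convex, and of diameter at most $D$.
\item[(A2)] $f=\frac1T\sum_{t=1}^Tf_t$, where each $f_t\colon M\to\real$ is smooth and geodesically convex. The samples $t_1,t_2,\dots$ are independent and uniform on $\{1,\dots,T\}$.
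\end{description}
\end{assumption}

This is the setting of \cite{SI}. Independence of the samples and nonpositivity of the curvature are implicit there. We use the latter only through (F1) and (F2), on which \cite{SI} also relies. Superscripts $i$ denote components in $M_i$, and we set
\[
G:=\max_{1\le t\le T,\;x\in X}\norm{\grad f_t(x)},\qquad \zeta_i:=\zeta(\kappa_i,D).
\]
The number $G$ is finite because $X$ is compact. As in \cite{SI}, we take $G$ and $D$ to be positive.

\begin{problem}\label{pbl}
Under Assumption \ref{asm}, find a minimizer $x_*$ of $f$ over $X$.
\end{problem}

\subsection{Background and motivation}
Let $x,p\in X_i$, and let $u$ be a tangent vector at $x$. A convergence proof has to control the distance from $\Pi_{X_i}(\exp_xu)$ to $p$. The natural approach is to expand $\frac12d(\cdot,p)^2$ along $t\mapsto\exp_x(tu)$, since its Hessian is at most $\zeta_i$ on the ball of radius $D$ about $p$. This approach is well known. It appears in Bonnabel's work \cite[Theorem 3]{Bon}, and it gives the cosine inequalities of Alimisis et al.\ \cite{AOBL} and Lezcano-Casado \cite[Theorem 3.15]{LC} for triangles in a prescribed region (see also \cite[Corollary 24]{MP}).

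The obstacle is that the geodesic may leave the ball. A plain expansion therefore gives only $\zeta(\kappa_i,D+\norm u)$, which is too large for the bound of \cite{SI}. The inequality of Zhang and Sra removes the dependence on $\norm u$ by estimating arbitrarily large triangles. We show that a projected method does not need this generality.

\section{Riemannian Adaptive Optimization Algorithm}\label{sec:alg}
\subsection{The algorithm and its convergence analysis}
Algorithm \ref{alg} is the method of \cite{SI}.

\begin{algorithm}[ht]
\caption{Modified RAMSGrad \cite[Algorithm 1]{SI}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1\in X$; $\alpha_k>0$; $\beta_{1k},\beta_2\in[0,1)$; $\epsilon>0$; $\tau_0^i=0$, $v_0^i=\hat v_0^i=0$
\FOR{$k=1,2,\dots$}
\STATE $(g_k^i)_i=\grad f_{t_k}(x_k)$
\FOR{$i=1,\dots,N$}
\STATE $m_k^i=\beta_{1k}\tau_{k-1}^i+(1-\beta_{1k})g_k^i$
\STATE $v_k^i=\beta_2v_{k-1}^i+(1-\beta_2)\norm{g_k^i}^2$
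\STATE $\hat v_k^i=\max\{\hat v_{k-1}^i,v_k^i\}+\epsilon$
\STATE $x_{k+1}^i=\Pi_{X_i}\bigl(\exp_{x_k^i}(-\alpha_km_k^i/\sqrt{\hat v_k^i})\bigr)$
\STATE $\tau_k^i=$ the image of $m_k^i$ under a linear isometry $T_{x_k^i}M_i\to T_{x_{k+1}^i}M_i$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a solution $x_*$ of Problem \ref{pbl}, let
\[
\Delta_n:=\E\left[\frac1n\sum_{k=1}^nf(x_k)-f(x_*)\right].
\]
Theorem 3.1 of \cite{SI} asserts that, if $\beta_{1k}$ and $\alpha_k(1-\beta_{1k})$ are both nonincreasing, then
\begin{equation}\label{eq:SI}
\begin{split}
\Delta_n\le{}&\frac{NGD^2}{2(1-\beta_{11})}\frac1{n\alpha_n}
+\frac{G^2}{2\sqrt\epsilon(1-\beta_{11})}\sum_{i=1}^N\zeta_i\,\frac1n\sum_{k=1}^n\alpha_k\\
&+\frac{NGD}{1-\beta_{11}}\frac1n\sum_{k=1}^n\beta_{1k}.
\end{split}
\end{equation}
Under these conditions, $\alpha_k$ is the product of the positive nonincreasing sequences $\alpha_k(1-\beta_{1k})$ and $1/(1-\beta_{1k})$. They therefore imply the hypotheses of the following theorem.

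\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, let $(\alpha_k)$ be nonincreasing and let $\beta_{1k}\le\beta_{11}$ for all $k$. Then, for every $n\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
(1-\beta_{11})\,n\Delta_n\le\sum_{i=1}^N\E\left[\frac{D^2\sqrt{\hat v_n^i}}{2\alpha_n}+\frac{\zeta_iG^2}2\sum_{k=1}^n\frac{\alpha_k}{\sqrt{\hat v_k^i}}\right]+NGD\sum_{k=1}^n\beta_{1k}.
\end{equation}
The same holds if step 6 is replaced by any rule, depending on $t_1,\dots,t_k$, that makes $(\hat v_k^i)_{k\ge1}$ positive and nondecreasing. In particular, \eqref{eq:SI} holds whenever $\epsilon\le\hat v_k^i\le G^2$ for all $i$ and all $k\le n$.
\end{theorem}

The proof is in Appendix \ref{app:thm}. The following corollaries, proved in Appendix \ref{app:cor}, come from inserting bounds on $\hat v_k^i$ into \eqref{eq:main}. All of them assume the hypotheses of Theorem \ref{thm:main}.

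\begin{corollary}[Explicit bounds]\label{cor:explicit}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:explicit}
\begin{split}
(1-\beta_{11})\,n\Delta_n\le{}&\frac{ND^2\sqrt{G^2+n\epsilon}}{2\alpha_n}+\frac{G^2}{2\sqrt\epsilon}\sum_{i=1}^N\zeta_i\sum_{k=1}^n\frac{\alpha_k}{\sqrt k}\\
&+NGD\sum_{k=1}^n\beta_{1k}.
\end{split}
\end{equation}
\item[(ii)] Algorithm \ref{alg} satisfies \eqref{eq:SI} whenever $\alpha_n\ge2D(\sqrt\epsilon/G)^{3/2}$.
\item[(iii)] If $\epsilon\le G^2$ and step 6 is replaced by
\begin{equation}\label{eq:floor}
\hat v_k^i=\max\{\hat v_{k-1}^i,v_k^i,\epsilon\},
\end{equation}
then \eqref{eq:SI} holds for every $n$.
\end{enumerate}
\end{corollary}

For the value $\epsilon=10^{-8}$ used in \cite{SI}, the threshold in (ii) is $2\cdot10^{-6}DG^{-3/2}$.

\begin{corollary}[Constant learning rate]\label{cor:const}
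If $\alpha_k=\alpha$ and $\beta_{1k}=\beta$, then Algorithm \ref{alg} satisfies $\Delta_n\le\mathcal O(1/\sqrt n)+C_2\beta$, where $C_2:=NGD/(1-\beta)$. Hence, $\Delta_n\le\mathcal O(1/n)+C_1\alpha+C_2\beta$ for any fixed $C_1>0$.
\end{corollary}

\begin{corollary}[Diminishing learning rate]\label{cor:dim}
If $\alpha_k=k^{-\eta}$ with $\eta\in[1/2,1)$ and $\sum_k\beta_{1k}<\infty$, then the algorithm with rule \eqref{eq:floor} satisfies $\Delta_n=\mathcal O(1/n^{1-\eta})$.
\end{corollary}

\subsection{Comparison with the existing analyses}
We first compare the statements. The proof in \cite{SI} uses the estimate $\sqrt{\hat v_n^i}\le G$ from \cite[Lemma A.2]{SI}. However, step 6 adds $\epsilon$ at every iteration, so $\hat v_n^i\ge n\epsilon$. The next result, proved in Appendix \ref{app:cor}, shows that no other argument can give \eqref{eq:SI} unconditionally. It also shows that the threshold in Corollary \ref{cor:explicit}(ii) cannot be lowered by a factor of $40$.

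\begin{proposition}\label{prop:false}
Let $0<\epsilon\le1$ and $0<\alpha\le\epsilon^{3/4}/20$. There is an instance of Problem \ref{pbl} with $M=\real$ and $G=D=1$ on which Algorithm \ref{alg}, with $\alpha_k=\alpha$ and $\beta_{1k}=0$, violates \eqref{eq:SI} for some $n$.
\end{proposition}

Similarly, Corollary \ref{cor:dim} requires a change to step 6. With the original rule, the $k$th step in each factor has length at most $Gk^{-\eta-1/2}/\sqrt\epsilon$. For $\eta>1/2$ these lengths are summable, so the iterates cannot approach a distant minimizer.

We next compare the proofs, which differ in three places.
\begin{enumerate}
\item \emph{Geometry.} Lemma \ref{lem:step} replaces the cosine inequality and everything behind it. Besides (F1) and (F2), it uses only the classical pointwise bound on the Hessian of the squared distance, whose short proof we include. This is the main simplification.
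\item \emph{Summation.} We track $D^2-d(x_k^i,x_*^i)^2$, which is nonnegative. The increasing weights then have a favorable sign, and the sum telescopes without summation by parts.
\item \emph{Momentum.} We keep $1-\beta_{1k}$ on the left until expectations have been taken, when it multiplies a nonnegative number. It thus never enters the telescoping sum, a known source of trouble for AMSGrad \cite{TP}, and $(\beta_{1k})$ need not be monotone. Theorem \ref{thm:main} also covers the schedule $\alpha_k\propto1/\sqrt k$, $\beta_{1k}=0.9^k$ from the experiments in \cite{SI}, for which $\alpha_k(1-\beta_{1k})$ increases from $k=1$ to $k=2$.
\end{enumerate}
The stopping argument in Lemma \ref{lem:step} is the ingredient that we have not seen elsewhere. The telescoping sum is a rearrangement of Zinkevich's \cite{Zin}, and the passage to expectations is the usual online-to-batch conversion \cite{CCG}. We bound the momentum vectors and their inner products as in \cite{SI}. General nondecreasing rules for $\hat v_k^i$ were already considered in \cite[Assumption 4.1]{IS}.

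\section{Conclusion}\label{sec:con}
We derived the convergence bound for modified RAMSGrad from a stopped Taylor expansion and one telescoping sum, without triangle comparison. We also corrected the statement and determined, up to an absolute factor, the threshold on the learning rate that guarantees its original form. Lemma \ref{lem:step} places no condition on the step, so it can serve in the analysis of other projected methods on Hadamard manifolds.

\appendix
\section{Lemmas}\label{app:lem}
In this appendix, $p$ is a point of a Hadamard manifold whose sectional curvatures are at least $\kappa$, and $\rho:=\frac12d(\cdot,p)^2$. The first lemma is the classical Hessian comparison (see \cite[Chapter 11]{Lee} or \cite[Lemma 3.12]{CMS}). We recall its standard proof for completeness.

\begin{lemma}\label{lem:hess}
At any point within distance $D$ of $p$, every tangent vector $u$ satisfies $\Hess\rho(u,u)\le\zeta(\kappa,D)\norm u^2$.
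\end{lemma}
\begin{proof}
Let $r:=d(\cdot,p)$, $V:=\grad\rho=r\partial_r$, and $A:=\nabla V$. Differentiating $\nabla_VV=V$ gives $\nabla_VA=A-A^2-R(\cdot,V)V$, where $R$ is the curvature tensor. Take a parallel unit field $e$ along a unit-speed geodesic from $p$, and put $a(r):=\ip{Ae}e$ and $b(r):=\zeta(\kappa,r)$. Since $\ip{A^2e}e=\norm{Ae}^2\ge a^2$, we have
\[
ra'\le a-a^2+|\kappa|r^2,\qquad rb'=b-b^2+|\kappa|r^2,\qquad a(0)=b(0)=1.
\]
As $b\ge1$, the difference $a-b$ decreases wherever it is positive. It starts at zero, so $a(r)\le b(r)\le b(D)$ for $r\le D$.
\end{proof}

\begin{lemma}[Projected step]\label{lem:step}
Let $C$ be a closed, geodesically convex set of diameter at most $D$, and let $x,p\in C$. For every tangent vector $u$ at $x$, the point $z:=\Pi_C(\exp_xu)$ satisfies
\[
\rho(z)\le\rho(x)-\ip u{\log_xp}+\frac{\zeta(\kappa,D)}2\norm u^2.
\]
\end{lemma}
\begin{proof}
Put $h(t):=\rho(\exp_x(tu))$, so that $h(0)\le D^2/2$. Let $s$ be the largest number in $[0,1]$ such that $h\le D^2/2$ on $[0,s]$. If $s=1$, then $\rho(z)\le h(s)$ by (F2). If $s<1$, then maximality gives $h(s)=D^2/2$ and $h'(s)\ge0$, while $\rho(z)\le D^2/2$ because $z\in C$. In both cases,
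\[
\rho(z)\le h(s)+(1-s)h'(s)=h(0)+h'(0)+\int_0^s(1-t)h''(t)\,dt.
\]
Here, $h'(0)=-\ip u{\log_xp}$ by (F1), $h''\le\zeta(\kappa,D)\norm u^2$ on $[0,s]$ by Lemma \ref{lem:hess}, and $\int_0^s(1-t)\,dt\le1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
Put $w_0^i:=0$ and, for $k\ge1$,
\[
w_k^i:=\frac{\sqrt{\hat v_k^i}}{\alpha_k},\qquad
\ell_k^i:=\log_{x_k^i}x_*^i,\qquad
\Phi_k^i:=\frac{D^2-d(x_k^i,x_*^i)^2}2.
\]
Then $w_k^i\ge w_{k-1}^i$, $\norm{\ell_k^i}\le D$, and $0\le\Phi_k^i\le D^2/2$. Since $m_k^i$ is a convex combination of $\tau_{k-1}^i$ and $g_k^i$, induction gives $\norm{\tau_k^i}=\norm{m_k^i}\le G$. Lemma \ref{lem:step}, with $p=x_*^i$ and $u=-m_k^i/w_k^i$, now yields
\begin{align*}
(1-\beta_{1k})\ip{-g_k^i}{\ell_k^i}
&=\ip{-m_k^i}{\ell_k^i}+\beta_{1k}\ip{\tau_{k-1}^i}{\ell_k^i}\\
&\le w_k^i(\Phi_{k+1}^i-\Phi_k^i)+\frac{\zeta_iG^2}{2w_k^i}+\beta_{1k}GD.
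\end{align*}
The first term in the last line is at most $w_k^i\Phi_{k+1}^i-w_{k-1}^i\Phi_k^i$, whose sum over $k\le n$ is $w_n^i\Phi_{n+1}^i\le w_n^iD^2/2$. By convexity, $f_{t_k}(x_k)-f_{t_k}(x_*)\le\sum_i\ip{-g_k^i}{\ell_k^i}$. Summing over $i$ and $k$, we obtain
\begin{align*}
&\sum_{k=1}^n(1-\beta_{1k})\bigl(f_{t_k}(x_k)-f_{t_k}(x_*)\bigr)\\
&\qquad\le\sum_{i=1}^N\left(\frac{w_n^iD^2}2+\sum_{k=1}^n\frac{\zeta_iG^2}{2w_k^i}\right)+NGD\sum_{k=1}^n\beta_{1k}.
\end{align*}
Since $t_k$ is independent of $x_k$, we have $\E[f_{t_k}(x_k)-f_{t_k}(x_*)]=\E[f(x_k)-f(x_*)]\ge0$. The expectation of the left-hand side is therefore at least $(1-\beta_{11})n\Delta_n$, which proves \eqref{eq:main}. Substituting $\hat v_n^i\le G^2$ into the first term of \eqref{eq:main} and $\hat v_k^i\ge\epsilon$ into the second gives \eqref{eq:SI}.
\end{proof}

\section{Proofs of the Corollaries and Proposition \ref{prop:false}}\label{app:cor}
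\begin{proof}[Proof of Corollary \ref{cor:explicit}]
By induction, $v_k^i\le G^2$. Hence, step 6 gives $k\epsilon\le\hat v_k^i\le G^2+k\epsilon$, while \eqref{eq:floor} gives $\epsilon\le\hat v_k^i\le\max\{G^2,\epsilon\}$. Inserting these bounds into \eqref{eq:main} proves (i) and (iii).

The hypothesis of (ii) reads $4D^2\epsilon^{3/2}\le G^3\alpha_n^2$. For $n\ge2$, compare the right-hand side of \eqref{eq:explicit} with $(1-\beta_{11})n$ times that of \eqref{eq:SI}. Since $\sqrt{G^2+n\epsilon}\le G+n\epsilon/(2G)$, the first term is larger by at most $NnD^2\epsilon/(4G\alpha_n)$. Since $1-1/\sqrt k\ge1/4$ for $k\ge2$, the second term is smaller by at least
\[
\frac{NG^2\alpha_n}{2\sqrt\epsilon}\cdot\frac{n-1}4\ge\frac{NnG^2\alpha_n}{16\sqrt\epsilon}\ge\frac{NnD^2\epsilon}{4G\alpha_n}.
\]
This gives \eqref{eq:SI}. For $n=1$, the right-hand side of \eqref{eq:SI} is at least $N(P+Q)$, where $P:=GD^2/(2\alpha_1)$ and $Q:=G^2\alpha_1/(2\sqrt\epsilon)$. The hypothesis gives $(P+Q)^4\ge4PQ^3\ge(GD)^4$, and $\Delta_1\le NGD$ by convexity.
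\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The first two terms on the right of \eqref{eq:explicit} are $\mathcal O(\sqrt n)$, which proves the first assertion. The second follows from $c/\sqrt n\le C_1\alpha+c^2/(4C_1\alpha n)$, valid for any $c>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
Since $\epsilon\le\hat v_k^i\le\max\{G^2,\epsilon\}$, the three terms on the right of \eqref{eq:main} are $\mathcal O(n^\eta)$, $\mathcal O(n^{1-\eta})$, and $\mathcal O(1)$. Their sum is $\mathcal O(n^\eta)$ because $\eta\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Put
\[
n:=\left\lceil\max\left\{\frac{256}\epsilon,\frac\epsilon{16\alpha^2}\right\}\right\rceil,\qquad
\sigma:=\frac{\sqrt\epsilon}{4\alpha\sqrt n}\in(0,1].
\]
Take $N=T=1$, $\kappa_1=0$, $X=[0,1]$, and $x_1=1$. Let $f$ be a smooth convex function with $f'(0)=-1$ and $f'=\sigma$ on $[1/4,\infty)$, so that $G=D=1$. If $x_k\ge1/2$, then the $k$th step has length at most $\alpha\sigma/\sqrt{k\epsilon}=1/(4\sqrt{kn})$. These numbers sum to at most $1/2$ over $k\le n$, so $x_1,\dots,x_n\ge1/2$ by induction. Thus, $\Delta_n\ge f(1/2)-f(1/4)=\sigma/4$.

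The right-hand side of \eqref{eq:SI} is $1/(2n\alpha)+\alpha/(2\sqrt\epsilon)$. Since $n$ is at most twice the maximum in its definition, the ratio of this number to $\sigma/4$ is
\[
\frac8{\sqrt{n\epsilon}}+\frac{8\alpha^2\sqrt n}\epsilon
\le\frac12+\sqrt2\max\left\{\frac{128\alpha^2}{\epsilon^{3/2}},\frac{2\alpha}{\sqrt\epsilon}\right\}
\le\frac12+\frac{8\sqrt2}{25}<1.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AOBL} F.~Alimisis, A.~Orvieto, G.~B\'ecigneul, and A.~Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. arXiv:1910.10782, 2019.
\bibitem{BG} G.~B\'ecigneul and O.-E.~Ganea. Riemannian adaptive optimization methods. In \emph{ICLR}, 2019. arXiv:1810.00760.
\bibitem{Bon} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58(9):2217--2229, 2013.
\bibitem{BH} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
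\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory}, 50(9):2050--2057, 2004.
\bibitem{CMS} D.~Cordero-Erausquin, R.~J.~McCann, and M.~Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.}, 146:219--257, 2001.
\bibitem{DSN} D.~Dodd, L.~Sharrock, and C.~Nemeth. Learning-rate-free stochastic optimization over Riemannian manifolds. arXiv:2406.02296, 2024.
\bibitem{IS} H.~Iiduka and H.~Sakai. Riemannian stochastic fixed point optimization algorithm. arXiv:2012.09346, 2020.
\bibitem{Lee} J.~M.~Lee. \emph{Introduction to Riemannian Manifolds}. Springer, second edition, 2018.
\bibitem{LC} M.~Lezcano-Casado. Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.
\bibitem{MP} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. arXiv:2211.14645, 2022.
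\bibitem{NK} M.~Nickel and D.~Kiela. Poincar\'e embeddings for learning hierarchical representations. In \emph{NIPS}, 2017.
\bibitem{RKK} S.~J.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
\bibitem{SI} H.~Sakai and H.~Iiduka. Riemannian adaptive optimization algorithm and its application to natural language processing. arXiv:2004.00897, 2020. Statements and numbering refer to the version of December 2020.
\bibitem{SI23} H.~Sakai and H.~Iiduka. Convergence of Riemannian stochastic gradient descent on Hadamard manifold. arXiv:2312.07990, 2023.
\bibitem{TP} Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. arXiv:1904.03590, 2019.
\bibitem{ZS} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{COLT}, 2016. The cosine inequality is Lemma 5 (Lemma 6 in arXiv:1602.06053).
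\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
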